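# Conjugate Gradient Hard Thresholding Without Restarts: Divergence under Restricted Isometry and Two Recovery Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Conjugate gradient iterative hard thresholding (CGIHT) is a fast method for recovering sparse vectors and low-rank matrices. Its known guarantees apply to variants that restart the search direction, and whether restricted isometry suffices for the method itself has remained open. We show that it does not. For every sparsity level $k\ge2$, CGIHT can diverge to infinity from noiseless data, with a measurement matrix arbitrarily close to orthogonal. For Gaussian matrices with normalized columns, its worst-case recovery time is infinite with probability tending to one. Restarts are nevertheless unnecessary. Damping the conjugate coefficient restores stable recovery under a constant restricted isometry condition. The Riemannian version of the method needs neither restarts nor damping.

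## 1. Introduction

Sparse and low-rank models are basic tools in regression, compressed sensing and collaborative filtering. The central task is to recover a $k$-sparse vector or a rank-$k$ matrix from few linear measurements. The standard guarantee assumes the restricted isometry property (RIP) [1, 2] and concludes that every such signal is recovered at a uniform linear rate.

Iterative hard thresholding alternates a gradient step with a projection onto the sparse or low-rank set. It has an RIP guarantee with a fixed step [3, 5, 6], with an adaptive step [4], and with a fixed momentum coefficient [7].

Blanchard, Tanner and Wei [8] replaced the gradient by a conjugate gradient direction. The resulting method, CGIHT, performs very well in their experiments. They proved RIP guarantees for two modifications, "CGIHT restarted" and "CGIHT projected", which discard the previous direction when a test fails. The unrestarted method was left without a guarantee. The same gap occurs for the Riemannian conjugate gradient method [9], whose recovery theorem, due to Wei, Cai, Chan and Leung [10, Theorem 2.2], covers a restarted variant. To our knowledge, neither gap has been closed.

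The difficulty is that the conjugate coefficient and the step size are ratios computed on a changing subspace, and RIP bounds neither of them. Results on unrestarted conjugate gradients for smooth problems [11, 12], including counterexamples for nonconvex objectives [13], do not involve thresholding. In stochastic optimization, scaling down the conjugate coefficient is used to keep the direction bounded [14, 15]. We use that technique in one of our positive results.

Our contributions are the following.

(i) **No RIP condition guarantees recovery by CGIHT.** We construct nearly orthogonal problems on which the iterates tend to infinity, for both vectors and matrices. The examples involve no ties and no division by zero. In dimension three they form an open set (Theorem 3.1).

(ii) **Random matrices have no uniform guarantee either.** For a typical column-normalized Gaussian matrix, there are sparse unit signals whose error stays arbitrarily large for arbitrarily many iterations (Theorem 3.2).

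(iii) **Recovery is possible without restarts.** A damped CGIHT is stable under a constant RIP condition (Theorem 3.3). The unmodified Riemannian method recovers low-rank matrices under a condition of the same order as the one known for its restarted variant (Theorem 3.4).

## 2. Preliminaries

### 2.1 Notation

The Euclidean and Frobenius norms are both written $\|\cdot\|$, and $e_i$ is the $i$th basis vector. A vector with at most $s$ nonzero entries, or a matrix of rank at most $s$, is called *$s$-simple*. The map $\mathcal H_k$ returns a nearest $k$-simple element. We put

$$\|z\|_{(s)}=\sup\{\langle z,u\rangle: u\text{ is }s\text{-simple},\ \|u\|\le 1\}.$$

For an index set $S$, $\Pi_S$ is the coordinate projection and $G_{SS}$ is a principal submatrix. Vectors supported on $S$ are identified with elements of $\mathbb R^S$. For $u,v\in\mathbb R^2$, let $[u,v]=u_1v_2-u_2v_1$.

### 2.2 Recovery and Restricted Isometry

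We observe $y=Ax^*+\xi$, where $A$ is linear and $x^*$ is $k$-simple. Write $G=A^\top A$. The restricted isometry constant $\delta_s$ is the least number such that

$$(1-\delta_s)\|u\|^2\le\|Au\|^2\le(1+\delta_s)\|u\|^2\quad\text{for all }s\text{-simple }u.$$

Thus the compression of $G$ to any subspace of $s$-simple elements has spectrum in $[1-\delta_s,1+\delta_s]$.

### 2.3 Vanilla CGIHT

For vectors, let $S_t$ be the set of $k$ indices retained in $x_t$, and let $\Pi_t=\Pi_{S_t}$. For matrices, let $U,V$ be the orthogonal projections onto the column and row spaces of $x_t$. Then $\Pi_t$ is either the column projection $Z\mapsto UZ$ or the tangent projection $Z\mapsto Z-(I-U)Z(I-V)$.

**Algorithm 1 (CGIHT [8]).** Set $x_0=\mathcal H_k(A^\top y)$ and $p_{-1}=0$. For $t=0,1,\dots$, compute

$$
\begin{aligned}
r_t&=A^\top(y-Ax_t),&
\beta_t&=-\frac{\langle A\Pi_tr_t,A\Pi_tp_{t-1}\rangle}{\|A\Pi_tp_{t-1}\|^2},&
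p_t&=r_t+\beta_tp_{t-1},\\
\alpha_t&=\frac{\langle\Pi_tr_t,\Pi_tp_t\rangle}{\|A\Pi_tp_t\|^2},&
w_t&=x_t+\alpha_tp_t,&
x_{t+1}&=\mathcal H_k(w_t).
\end{aligned}
$$

A vanishing denominator is handled by setting $\beta_t=0$ or $\alpha_t=1$, respectively. We write $f_t=x^*-x_t$ for the error.

A run is *regular* if no denominator vanishes, except that of $\beta_0$, and no thresholding has a tie at the $k$th position. Finitely many regular iterations depend smoothly on the data and the starting state. Note also that rescaling $p_{t-1}$ by a nonzero number does not change $p_t$.

## 3. CGIHT Without Restarts

### 3.1 Damped and Riemannian Algorithms

**Algorithm 2 (damped CGIHT).** Fix $c\in(0,1)$. In Algorithm 1, use

$$p_t=r_t+\lambda_t\beta_tp_{t-1},$$

where $\lambda_t$ is the largest number in $[0,1]$ satisfying

$$|\lambda_t\beta_t|\le c,\qquad |\lambda_t\beta_t|\,\|\Pi_tp_{t-1}\|\le c\,\|\Pi_tr_t\|.\tag{1}$$

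These caps play the role of the restart tests in [10]. However, $\lambda_t$ is always positive, so the rule never discards the previous direction.

**Algorithm 3 (Riemannian CG [10]).** For matrices, let $\Pi_t$ be the tangent projection. In Algorithm 1, use

$$p_t=\Pi_t(r_t+\beta_tp_{t-1}).$$

### 3.2 Assumptions and Convergence Analysis

Throughout, $x^*$ is $k$-simple and arithmetic is exact. The data are noiseless except in Theorem 3.3.

**Theorem 3.1.** *Let $k\ge2$, $n\ge k+1$ and $\delta>0$. There are $A\in\mathbb R^{n\times n}$ with $\|A^\top A-I\|_{\rm op}\le\delta$ and $x^*$ with exactly $k$ nonzero entries such that Algorithm 1 is regular and*

$$\liminf_{t\to\infty}\frac{\|x_t-x^*\|}{t}>0.$$

*For $k=2$ and $n=3$, this holds on a nonempty open set of pairs $(A,x^*)$ with $x^*$ supported on $\{1,2\}$. The same divergence occurs in the recovery of $n\times n$ matrices of rank $k$, with all restricted isometry constants at most $\delta$.*

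*Proof.* See Appendix B.

The mechanism is simple. Suppose that, on the current support, the error is parallel to the previous direction. Conjugacy forbids a move in that direction, so the step size is zero. The next conjugate coefficient is then exactly $-1$, which cancels the gradient in every coordinate. The next support is therefore chosen from the old direction alone. The proof shows that an approximate form of this behavior can be attracting, and that it can be reached from the standard initialization.

**Theorem 3.2.** *Fix $k\ge2$. Let $A\in\mathbb R^{m\times n}$ have independent columns, uniform on the unit sphere, with $n\to\infty$ and $m/\log^3n\to\infty$. With probability tending to one, the following holds. For every integer $L\ge2$ there is a unit vector $x^*$ with exactly $k$ nonzero entries such that the first $L$ iterations of Algorithm 1 are regular and*

$$\|x_t-x^*\|\ge L\qquad\text{for all }2\le t\le L.$$

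*Proof.* See Appendix C.

In this regime $\delta_{3k}\to0$. Yet no number of iterations suffices for all signals, even if that number may depend on $A$. The bad signals depend on $A$, so the theorem is consistent with good performance on random signals.

**Theorem 3.3.** *Consider vectors or matrices, with arbitrary noise $\xi$. Suppose that $\delta=\delta_{3k}<1$ and*

$$\frac{1+\delta}{1-\delta}<\frac32(1-c)^2.\tag{2}$$

*There are $C<\infty$ and $\varrho<1$, depending only on $\delta$ and $c$, such that Algorithm 2 satisfies*

$$\|x_t-x^*\|\le C\varrho^t\|x_0-x^*\|+C\|\xi\|.$$

*For vectors, if also $\delta/(1-\delta)\le c$, then $\lambda_t=1$ whenever $S_t=S_{t-1}$.*

*Proof.* See Appendix D.

Both conditions hold for $c=1/10$ and $\delta_{3k}\le1/11$. The update then differs from Algorithm 1 only when the support changes. Condition (2) alone can be met for every $\delta_{3k}<1/5$.

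**Theorem 3.4.** *Let $x^*$ have rank $k$ and smallest nonzero singular value $\sigma$. Suppose that $\delta_{3k}\le1/20$. From any rank-$k$ point $x_0$ with $\|x_0-x^*\|\le\sigma/10$, Algorithm 3 satisfies*

$$\|x_t-x^*\|\le1.06\cdot2^{-t}\|x_0-x^*\|,\qquad \limsup_{t\to\infty}\|x_t-x^*\|^{1/t}\le\delta_{2k}.$$

*Both hypotheses hold for the standard initialization if $\delta_{3k}\le\sigma/(20\|x^*\|)$.*

*Proof.* See Appendix E.

In particular, it suffices that $\delta_{3k}\le1/(20\kappa\sqrt k)$, where $\kappa$ is the condition number of $x^*$. This is the order required in [10] for the restarted method. If Algorithm 3 is started after $O(1+\log(\kappa\sqrt k))$ iterations of Algorithm 2 with $c=1/10$, then $\delta_{3k}\le1/20$ is enough.

## 4. Conclusion

Restricted isometry does not guarantee recovery by unrestarted CGIHT, and typical normalized Gaussian matrices admit no uniform bound on its recovery time. Damping the conjugate coefficient repairs the method without restarting it. The Riemannian version has a guarantee without any repair. It remains open whether a typical Gaussian matrix has a single sparse signal that CGIHT never recovers.

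## Appendix A. Proof of Some Lemmas

In Lemmas 1 and 2, all $k\times k$ principal submatrices of $G$ are assumed positive definite.

**Lemma 1 (a cycle).** *Let $y=0$ and $p\in\mathbb R^n$. Let $S$ index the $k$ largest entries of $p$ in modulus and $S'$ the next $k$, with strict gaps after positions $k$ and $2k$. Suppose that $\Pi_Sp$ is not an eigenvector of $G_{SS}$, and likewise for $S'$. If $x_t=\Pi_Sp$ and $p_{t-1}$ is a nonzero multiple of $p$, then Algorithm 1 is regular from time $t$ and cycles through*

$$\Pi_Sp,\quad\Pi_Sp,\quad-\Pi_{S'}p,\quad-\Pi_{S'}p.$$

*Proof.* Put $q=\Pi_Sp$, $M=G_{SS}$ and $\theta=\|Mq\|^2/\langle q,Mq\rangle$. Then $r_t=-Gq$ and $p_t=\theta p-Gq$. The vector $\Pi_Sp_t=\theta q-Mq$ is nonzero and orthogonal to $Mq$. Hence $\alpha_t=0$ and $x_{t+1}=x_t$.

Since $\Pi_Sr_{t+1}=\Pi_Sp_t-\theta q$, conjugacy gives $\beta_{t+1}=-1$. Thus $p_{t+1}=-\theta p$, $\alpha_{t+1}=1/\theta$ and $w_{t+1}=q-p$. Thresholding gives $x_{t+2}=-\Pi_{S'}p$. The same calculation on $S'$ gives $w_{t+3}=p-\Pi_{S'}p$, so $x_{t+4}=\Pi_Sp$. ∎

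**Lemma 2 (two iterations in a plane).** *Let $k=2$, $S=S_t$ and $M=G_{SS}$. Let $z$ be the least-squares solution supported on $S$, and put $r^z=A^\top(y-Az)$ and $f=z-x_t$. Let $p_{t-1}$ be a nonzero multiple of $P$, and put $q=\Pi_SP$. Assume $[Mf,q]\ne0$, and define*

$$s=\frac{\langle f,Mq\rangle}{\langle q,Mq\rangle},\qquad\theta=\frac{\|Mq\|^2}{\langle q,Mq\rangle},\qquad\theta'=\operatorname{tr}M-\theta.$$

*Then*

$$\alpha_t=\frac{[f,q]}{[Mf,q]},\qquad\Pi_Sw_t=x_t+f-sq.\tag{3}$$

*If $S_{t+1}=S$ and $s\neq0$, then neither iteration has a zero denominator, and $\Pi_Sw_{t+1}=z$. Moreover, $P'=w_{t+1}-x_{t+1}=p_{t+1}/\theta$ satisfies $\Pi_SP'=sq$ and, for $o\notin S$,*

$$P'_o=sP_o+\frac{\alpha_t}{\theta}\Big(s\det M\,\big(G_{oS}M^{-1}q-P_o\big)+\theta'r^z_o\Big).\tag{4}$$

*Proof.* We may take $p_{t-1}=P$. Choose $\nu\ne0$ on $S$ with $\langle\nu,Mq\rangle=0$, and write

$$f=sq+s'\nu,\qquad Mq=\theta q+\gamma\nu,\qquad M\nu=\gamma'q+\theta'\nu.$$

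With $D=s\gamma+s'\theta'$, we have $\Pi_Sr_t=Mf=(s\theta+s'\gamma')q+D\nu$. The assumption says $D\ne0$. Hence

$$\beta_t=-(s\theta+s'\gamma'),\qquad \Pi_Sp_t=D\nu,\qquad \alpha_t=s'/D,$$

which gives (3).

Next, $r_{t+1}=sGq+r^z$, so $\beta_{t+1}=-s\gamma/D=\alpha_t\theta'-1$. Therefore $\Pi_Sp_{t+1}=s\theta q$ and $\alpha_{t+1}=1/\theta$. Substituting $p_t=Gf+r^z+\beta_tP$ gives

$$p_{t+1}=s\theta P+\alpha_t\big(sG(\theta'q-\gamma\nu)-s(\theta\theta'-\gamma\gamma')P+\theta'r^z\big).$$

Finally, $\theta\theta'-\gamma\gamma'=\det M$ and $\theta'q-\gamma\nu=(\det M)M^{-1}q$. ∎

In Lemmas 3 and 4, $A$ is as in Theorem 3.2, with columns $a_i$, and $\mu=\sqrt{\log n/m}$.

**Lemma 3.** *Let $\mathcal I$ index the $k-1$ largest values of $|G_{1i}|$ with $i\ne1$, and put $v=\sum_{i\in\mathcal I}G_{1i}a_i$. Let $\mathcal J$ index the $k-1$ largest values of $|\langle a_i,v\rangle|$ with $i\notin\mathcal I\cup\{1\}$. There is a sequence $\omega\to\infty$ such that, with probability tending to one:*

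1. *$|G_{ij}|\le3\mu$ for all $i\ne j$, and $|G_{ij}|\le\mu/\omega$ for distinct $i,j\in\mathcal I$.*
2. *The values defining $\mathcal I$ are at least $\mu$ and exceed the other candidates by at least $\omega\mu^2$.*
3. *The values defining $\mathcal J$ are at least $\mu^2/2$ and exceed the other candidates by at least $\omega\mu^3$.*

*Proof.* The bound $3\mu$ follows from $\Pr(|G_{ij}|>u)\le2e^{-mu^2/2}$ and a union bound.

Consider $n-O(1)$ independent variables $Y_i$, each a coordinate of a uniform unit vector in dimension $m$ or $m-1$. Represent these vectors as normalized Gaussians. Concentration of the norms gives, with probability tending to one, $Y_i=Z_i/\sqrt m+O(\mu^2)$ for all $i$, where the $Z_i$ are independent standard normals.

By classical extreme value theory [16, Chapters 1–2], the $k$ largest $|Z_i|$ are $(1+o_P(1))\sqrt{2\log n}$. Their spacings, multiplied by $\sqrt{2\log n}$, converge in law to almost surely positive variables. Since

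$$(m\log n)^{-1/2}=\mu^2(m/\log^3n)^{1/2},$$

the $k$ largest $|Y_i|$ exceed $\mu$ and have spacings at least $\omega\mu^2$, for some $\omega\to\infty$, with probability tending to one. This proves item 2.

Now condition on $a_1$ and all $G_{1i}$. The directions of the remaining columns in $a_1^\perp$ are independent and uniform. Thus $G_{ij}=O(\mu^2)+O_P(m^{-1/2})=o_P(\mu)$ for distinct $i,j\in\mathcal I$, which completes item 1.

Condition also on the columns in $\mathcal I$, and let $v^\perp$ be the component of $v$ in $a_1^\perp$. Then $0.9\mu\le\|v^\perp\|=O(\mu)$ and $\langle a_1,v\rangle=O(\mu^2)$. For the remaining indices,

$$\langle a_i,v\rangle=G_{1i}\langle a_1,v\rangle+\sqrt{1-G_{1i}^2}\,\|v^\perp\|Y_i=\|v^\perp\|Y_i+O(\mu^3),$$

with $Y_i$ as above. Item 3 follows after decreasing $\omega$. ∎

**Lemma 4.** *Let $m\ge4$, let $\mathcal U$ be a fixed index set, and let $v$ be a measurable function of $(a_i)_{i\in\mathcal U}$. Put $p=A^\top v$. Almost surely on $\{v\ne0\}$:*

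1. *For $i\notin\mathcal U$, $|p_i|$ is nonzero and differs from every other $|p_j|$.*
2. *If $|S|\ge2$ and $S\not\subseteq\mathcal U$, then $\Pi_Sp$ is not an eigenvector of $G_{SS}$.*

*Proof.* Fix $i\notin\mathcal U$ and condition on all columns except $a=a_i$. Item 1 holds because $\langle a,v\rangle$ has a density.

For item 2, take $i\in S\setminus\mathcal U$ and $j\in S\setminus\{i\}$, and put $u=\sum_{l\in S\setminus\{i\}}p_la_l$. An eigenvector would satisfy

$$\langle a,v\rangle\big(\langle a_j,u\rangle+\langle a,v\rangle\langle a,a_j\rangle\big)-p_j\langle a,v+u\rangle=0.$$

This polynomial in $a$ has a nonzero cubic part. It depends only on the projection of $a$ onto a three-dimensional subspace, and that projection has a density. So it vanishes with probability zero. ∎

**Lemma 5.** *If $x^+=\mathcal H_k(w)$, then $\|x^+-x^*\|^2\le2\langle w-x^*,x^+-x^*\rangle$.*

*Proof.* Expand $\|x^+-w\|^2\le\|x^*-w\|^2$. ∎

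The last lemma collects standard facts about matrices of fixed rank; see [9, 10].

**Lemma 6.** *Let $X,Y$ have rank $k$ and tangent projections $\Pi,\Pi'$. Let $Z=\Pi Z$.*

1. *$\|(I-\Pi)Y\|\le\|Y-X\|^2/\sigma_k(Y)$.*
2. *If $\|Z\|<\sigma_k(X)$, then $X+Z$ has rank between $k$ and $2k$, and*
$$\|X+Z-\mathcal H_k(X+Z)\|\le\frac{\|Z\|^2}{2(\sigma_k(X)-\|Z\|)}.$$
3. *$\|(I-\Pi')Z\|\le\sqrt2\,\|Y-X\|\,\|Z\|/\sigma_k(X)$.*

*Proof.* Let $U,V$ and $U',V'$ be the column and row projections of $X$ and $Y$, and let $\dagger$ denote the pseudoinverse. Item 1 follows from

$$(I-\Pi)Y=(I-U)(Y-X)Y^\dagger(Y-X)(I-V).$$

In singular bases of $X$, we have $X+Z=\begin{pmatrix}\Sigma+Z_{11}&Z_{12}\\Z_{21}&0\end{pmatrix}$. Replacing the zero block by $Z_{21}(\Sigma+Z_{11})^{-1}Z_{12}$ gives a matrix of rank $k$. Since $\|Z_{21}\|\|Z_{12}\|\le\|Z\|^2/2$, item 2 follows.

For item 3, $(I-U')U=(I-U')(X-Y)X^\dagger$ has operator norm at most $\|Y-X\|/\sigma_k(X)$. The same bound holds for $V(I-V')$. Apply these bounds to the two orthogonal terms of $Z=UZ+(I-U)ZV$. ∎

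## Appendix B. Proof of Theorem 3.1

First let $k=2$ and $n=3$. For small $g>0$ and $|h|\le g^3$, take

$$G=\begin{pmatrix}1-4g^2&g&h\\g&1&g^2\\h&g^2&1\end{pmatrix},\qquad A=G^{1/2},\qquad x^*=(1,\varepsilon,0).$$

Then $\|G-I\|_{\rm op}=O(g)$. We write $a\simeq b$ for $a=b(1+O(g^2))$, entrywise for vectors. Constants in $O(g^j)$ are absolute. We fix $g$ first, so constants in $O(\eta^j)$ and $O(\varepsilon)$ may depend on $g$.

**Step 1: three iterations with $\varepsilon=0$.** We have $x_0=(1-4g^2,g,0)$ and

$$r_0=(3g^2-16g^4,\ -g+4g^3,\ -g^3+4g^2h),\qquad\alpha_0=1+6g^2+O(g^4).$$

Hence $w_0=(1-d_1,-d_2,\alpha_0r_{0,3})$, where $d_1\simeq g^2$, $d_2\simeq2g^3$ and $\alpha_0r_{0,3}\simeq-g^3$. So $S_1=\{1,2\}$ and $f_1=(d_1,d_2,0)$.

On $\{1,2\}$, the first two iterations are ordinary conjugate gradient steps. Thus $w_1$ agrees with $x^*$ there. We compute

$$\Pi_1r_1\simeq(g^2,3g^3),\qquad \beta_1=\frac{\|\Pi_1r_1\|^2}{\|\Pi_0r_0\|^2}\simeq g^2,\qquad \alpha_1=\frac{d_1}{p_{1,1}}\simeq1.$$

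Therefore $w_1=(1,0,d_3)$, with

$$d_3=\alpha_1(hd_1+g^2d_2+\beta_1r_{0,3})=c_1h+c_2,\qquad c_1\simeq g^2,\quad c_2\simeq g^5.$$

The numbers $d_1,d_2,c_1,c_2$ do not depend on $h$. So the affine function $\phi(h)=hd_1+d_3$ has a simple root

$$h_0\simeq-g^3/2,\qquad\text{at which } d_3\simeq g^5/2.$$

For $h$ near $h_0$, we get $S_2=\{1,3\}$, $f_2=-d_3e_3$ and $r_2=-d_3(h,g^2,1)$. The direction $p_1$ is a multiple of $d=(d_1,d_2,d_3)$. With $q=\Pi_2d$, we have $\langle e_3,Gq\rangle=\phi(h)$. At $h=h_0$, conjugacy therefore forces $p_{2,1}=0$, so

$$p_2=r_2+\frac{hd_3}{d_1}d=-d_3\big(0,\ g^2-hd_2/d_1,\ 1+h^2\big).$$

The displacement $P=\alpha_2p_2$ then satisfies

$$P_1=0,\qquad P_3=-d_3<0,\qquad P_2/P_3\simeq g^2,\tag{5}$$

and $w_2=(1,P_2,0)$. These three iterations are regular.

For $h$ near $h_0$, formula (3) gives $P_1=d_1d_3\phi(h)/\langle q,Gq\rangle$. Hence $\partial P_1/\partial h\ne0$ at $h_0$. Let $G^0$ denote the matrix with $h=h_0$.

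**Step 2: a round of four iterations.** Now let $\varepsilon>0$, and let $G$ be any symmetric matrix in a small compact neighborhood $\mathcal N$ of $G^0$. The least-squares solutions on $\{1,2\}$ and $\{1,3\}$ are

$$(1,\varepsilon,0)\qquad\text{and}\qquad(1+\varepsilon\zeta_1,0,\varepsilon\zeta_3),$$

where $\zeta_1,\zeta_3$ depend only on $G$. At $G^0$, $\zeta_1\simeq g$ and $\zeta_3\simeq g^2$.

Say that the run is in *state* $(\rho,v,\eta,b)$ at time $t$ if $p_{t-1}$ is a nonzero multiple of a vector $P$ with

$$x_t=(1+\varepsilon b,P_2,0),\qquad\rho=\frac{P_2}{g^2P_3},\qquad v=-\frac{gP_1}{\varepsilon},\qquad\eta=-\frac{\varepsilon}{P_3}.$$

We consider states with

$$(\rho,v)\in B=[\tfrac14,2]\times[\tfrac12,2],\qquad|b|\le3/g,\qquad0<\eta\le\eta_0.$$

Apply Lemma 2 on $\{1,2\}$ to get $P'$, and then on $\{1,3\}$ to get $P''$. We check the thresholding below.

After the vectors in Lemma 2 are divided by $P_3$, its formulas are rational in $(\rho,v,\eta,b,G)$. At $\eta=0$, both applications have $f=-q$, $s=-1$ and $\alpha=0$. Their denominators are nonzero there, because $\rho$, $G_{12}$ and $G_{13}$ are nonzero. So the formulas are smooth near $\eta=0$, uniformly over our compact parameter set.

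In each application, (3) shows that the first iteration moves the supported entries by $O(\eta|P_3|)=O(\varepsilon)$. It creates an off-support entry of size $O(\varepsilon)$, since $\alpha=O(\eta)$ and the search direction is $O(|P_3|)$. The supported entries are $1+O(\varepsilon)$ and a number of modulus $\Theta(\varepsilon/\eta)$. For small $\eta_0$ and $\varepsilon$, the support is therefore retained.

The second iteration puts the least-squares solution on the support, with entries $1+O(\varepsilon)$ and $O(\varepsilon)$. The off-support entry now has modulus $\Theta(\varepsilon/\eta)$, so the support switches.

Thus all four iterations are regular, and the round ends in a state $(\rho'',v'',\eta'',\zeta_1)$ with

$$(\rho'',v'')=(\rho,v)+O(\eta),\qquad\eta''=\eta(1+O(\eta)).\tag{6}$$

**Step 3: the first-order terms.** We compute them at $G=G^0$ and $b=\zeta_1$. Put

$$R=g^2\rho,\qquad W=v/g+\zeta_1\simeq v/g,\qquad J=(1-4g^2)g^2-gh_0\simeq g^2.$$

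In this step, terms of order $\eta^2$ are omitted. The term $\alpha_t\theta'r^z_o/\theta$ in (4) has this order after normalization.

On $\{1,2\}$, we have $f/P_3=(\eta\zeta_1,-\eta-R)$ and $q/P_3=(\eta v/g,R)$. Hence

$$\alpha=-\frac{\eta W}{gR},\qquad s=-1+\eta\frac{gW-1}{R}.$$

At $\eta=0$, $\theta=1+g^2$ and $(\det M)G_{3S}M^{-1}q/P_3=JR$, while $\det M=1-5g^2$. So (4) gives

$$\frac{P'_3}{sP_3}=1+\eta\frac{W(1-5g^2-JR)}{g(1+g^2)R}=1+\eta g^{-4}\big(v/\rho+O(g^2)\big).$$

Since $P'_2=sP_2$, the ratio $R'=P'_2/P'_3$ equals $R-\eta g^{-2}(v+O(g^2))$.

On $\{1,3\}$, we have $f/P'_3=(\eta\zeta_1,\eta\zeta_3-1)$ and $q/P'_3=(\eta v/g,1)$. Hence

$$\tilde\alpha=-\frac{\eta W}{h_0},\qquad\tilde s=-1+\eta(h_0W+\zeta_3)=-1+\eta\,O(g^2).$$

Formula (4) now gives

$$\frac{P''_2}{P''_3}=R'+\eta\frac{W\big((1-4g^2-h_0^2)R-J\big)}{h_0(1+h_0^2)}=R'+\eta g^{-2}\big(2v(1-\rho)+O(g^2)\big).$$

Finally, $P''_1=s\tilde sP_1$ and $P''_3=\tilde sP'_3$. Restoring the remainders, we obtain

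$$
\begin{aligned}
\rho''&=\rho+\eta g^{-4}\big(v(1-2\rho)+O(g^2)\big)+O(\eta^2),\\
v''&=v+\eta g^{-2}\big(v(1-v)/\rho+O(g^2)\big)+O(\eta^2),\\
1/\eta''&=1/\eta+g^{-4}\big(v/\rho+O(g^2)\big)+O(\eta).
\end{aligned}\tag{7}
$$

**Step 4: trapping.** For small $g$, the first-order field in (7) points strictly inward on each side of $B$. The leading increment of $1/\eta$ exceeds $2$ throughout $B$. By continuity, both facts persist for all $G\in\mathcal N$ after shrinking $\mathcal N$.

Now decrease $\eta_0$. Near a side of $B$, the relevant coordinate moves inward. Away from that side, a move of size $O(\eta)$ cannot cross it. So every round with $b=\zeta_1$ maps $B$ into itself and increases $1/\eta$ by at least $1$.

Once the run reaches such a state, it stays regular forever, and $|P_3|=\varepsilon/\eta$ grows at least linearly. Every later iterate has an entry of modulus $\Theta(|P_3|)$. This gives the claimed divergence.

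**Step 5: reaching the trap.** The iterations in Step 1 depend smoothly on $(h,\varepsilon)$ near $(h_0,0)$. There $w_1=(1,\varepsilon,d_3)$, so $x_3=(1+P_1,P_2,0)$.

By the implicit function theorem, there is $h(\varepsilon)\to h_0$ with $P_1=-\varepsilon/g$. By (5), as $\varepsilon\downarrow0$ the state at time $3$ has

$$v=1,\qquad b=-1/g,\qquad\rho=1+O(g^2)+O(\varepsilon),\qquad 0<\eta\to0.$$

So $(\rho,v)$ stays a fixed distance inside $B$. By (6), for small $\varepsilon$ the next round ends in the trap of Step 4. This conclusion is stable under small changes of $G$ and $\varepsilon$. The algorithm is also homogeneous in $x^*$, which proves the assertion about an open set.

**Step 6: other sparsity levels and matrices.** Define an isometry $Q:\mathbb R^3\to\mathbb R^n$ by

$$Qe_1=(k-1)^{-1/2}(e_1+\dots+e_{k-1}),\qquad Qe_2=e_k,\qquad Qe_3=e_{k+1}.$$

Use the Gram matrix $I+Q(G-I)Q^\top$ and the signal $Qx^*$.

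In the three-dimensional run, the first entry always exceeds $1/2$ and the discarded entry is always smaller than $g$ in modulus. If $g<1/(2\sqrt k)$, thresholding therefore commutes with $Q$ along the run. So do the support projections, and the new iterates are $Qx_t$.

For matrices, measure the diagonal with the matrix just constructed and each off-diagonal entry directly. Take the signal $\operatorname{diag}(Qx^*)$. All iterates are diagonal. On diagonal matrices, truncating the singular values is vector thresholding, and both choices of $\Pi_t$ are the support projection. The same run results. ∎

## Appendix C. Proof of Theorem 3.2

We choose the signal so that $\alpha_1$ is very large, and then compare the run with the cycle of Lemma 1. Work on the event of Lemma 3, with $n$ large. Constants depend only on $k$.

**Step 1: the first two supports.** Let $x^*=e_1+\tau$, where $\tau$ is supported on $\mathcal J$ and $\|\tau\|\le C_0\mu^3$. The constant $C_0$ is fixed in Step 2.

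By item 2 of Lemma 3, $S_0=\{1\}\cup\mathcal I$. Entrywise,

$$r_0=-A^\top v+O(\|\tau\|).$$

So $r_{0,i}=-G_{1i}+o(\mu^2)$ for $i\in\mathcal I$, and all other entries are $O(\mu^2)$. Item 1 then gives $\alpha_0=1+o(\mu)$.

Consequently, $w_{0,1}=1+O(\mu^2)$, and $w_{0,i}=o(\mu^2)$ on $\mathcal I$. Outside $S_0$, $w_{0,i}=-\alpha_0\langle a_i,v\rangle+O(\|\tau\|)$. Item 3 gives $S_1=\{1\}\cup\mathcal J$.

Put $M=G_{S_1S_1}$ and $q=\Pi_1r_0$. Then

$$\|q\|=O(\mu^2),\qquad q_1=-\sum_{i\in\mathcal I}G_{1i}^2+O(\|\tau\|)\le-\mu^2/2.$$

Since $x^*$ is supported on $S_1$, we have

$$f_1=\Pi_1f_0-\alpha_0q,\qquad\Pi_1r_1=Mf_1.$$

Also, $f_{0,1}=-\sum_{j\in\mathcal J}G_{1j}\tau_j$. Thus $\Pi_1f_0$ is the unique vector $u$ on $S_1$ with $\Pi_{\mathcal J}u=\tau$ and $(Mu)_1=0$.

**Step 2: aligning the two residuals.** For $z$ on $S_1$ with $\|z\|\le\mu^3$, define

$$\ell=-\frac{\alpha_0(Mq)_1+z_1}{q_1},\qquad\Psi_z(\tau)=\Pi_{\mathcal J}\big(\alpha_0q+M^{-1}(\ell q+z)\big).$$

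By the characterization of $\Pi_1f_0$, a fixed point of $\Psi_z$ satisfies

$$\Pi_1r_1=Mf_1=\ell q+z.\tag{8}$$

With $E=M-I=O(\mu)$, we can rewrite

$$\Psi_z(\tau)=\Pi_{\mathcal J}M^{-1}\left(\alpha_0\Big(Eq-\frac{(Eq)_1}{q_1}q\Big)+z-\frac{z_1}{q_1}q\right).$$

This is $O(\mu^3)$, with a constant independent of $C_0$ for large $n$. Choose $C_0$ larger than that constant.

The vector $q$ is $O(1)$-Lipschitz in $\tau$. So is $\alpha_0$, because $1/\alpha_0-1$ is the Rayleigh quotient of a matrix of norm $O(\mu)$ at a vector of norm $\Theta(\mu)$. Since $|q_1|\ge\mu^2/2$, the display shows that $\Psi_z$ is $O(\mu)$-Lipschitz. It is therefore a contraction of the ball $\|\tau\|\le C_0\mu^3$, and its fixed point $\tau(z)$ is continuous in $z$.

**Step 3: nondegeneracy.** A bar denotes a value at $z=0$. Then $\bar\ell=-1+O(\mu)$. Put

$$\bar p=\bar r_1-\bar\ell\bar r_0=A^\top\bar v,\qquad\bar v=A(\bar f_1-\bar\ell\bar f_0).$$

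For each deterministic pair $(\mathcal I,\mathcal J)$, the vector $v$ is a measurable function of the columns in $S_0$. Similarly, $\bar v$ is a measurable function of the columns in $S_0\cup S_1$: obtain $\bar\tau$ by iterating $\Psi_0$ from zero, and set $\bar v=0$ where this is undefined. There are finitely many pairs, so Lemma 4 applies almost surely to both vectors.

We claim that $\bar q$ is not an eigenvector of $M$. If it were, (8) would make $\Pi_1\bar f_0$ a multiple of $\bar q$. Since $(M\Pi_1\bar f_0)_1=0$ and $\bar q_1\ne0$, that multiple would be zero. Then $\bar\tau=0$ and $\bar q=-\Pi_1A^\top v$, contradicting Lemma 4.

By (8), $\bar p$ vanishes on $S_1$. Its entries have modulus at least $\mu/2$ on $\mathcal I$ and are $O(\mu^2)$ elsewhere. By Lemma 4, its $k$ largest entries lie on $\mathcal I$ and one index outside $S_0\cup S_1$. The next $k$ all lie outside $S_0\cup S_1$. The same lemma gives the gap and eigenvector hypotheses of Lemma 1 for $\bar p$.

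**Step 4: a long cycle at large amplitude.** The vector $\bar f_1=\bar\ell M^{-1}\bar q$ is not parallel to $\bar q$. Let $\nu\ne0$ be its component that is $M$-orthogonal to $\bar q$. Take $z=\epsilon\nu$ and let $\epsilon\downarrow0$. By (8),

$$\frac{\Pi_1p_1}{\epsilon}=\nu-\frac{\langle\nu,Mq\rangle}{\langle q,Mq\rangle}q\to\nu,\qquad p_1\to\bar p,\qquad\epsilon\alpha_1\to\frac{\langle\bar f_1,M\nu\rangle}{\langle\nu,M\nu\rangle}=1.$$

Hence $\epsilon w_1\to\bar p$ and $\epsilon x_2\to\mathcal H_k(\bar p)$.

By homogeneity, $(\epsilon x_t)$ is the run for the data $\epsilon y$, which tend to zero. Its state at time $2$ converges to the starting state of the regular cycle in Lemma 1. So, for each fixed $t\ge2$, $\epsilon x_t$ converges to a nonzero limit.

For small $\epsilon$, the first $L$ iterations are therefore regular, and $\|x_t-x^*\|>2L\|x^*\|$ for $2\le t\le L$. A sufficiently small perturbation of $\tau$ makes all its entries on $\mathcal J$ nonzero and preserves these properties. Normalizing $x^*$ finishes the proof. ∎

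## Appendix D. Proof of Theorem 3.3

**The step size.** Put $u=\Pi_tr_t$ and $p=\Pi_tp_t$. By (1), $\|p-u\|\le c\|u\|$. If $u\neq0$, then $(1-c)\|u\|\le\|p\|\le(1+c)\|u\|$ and $2\langle u,p\rangle\ge\|p\|^2+(1-c^2)\|u\|^2$. Therefore

$$\frac1{1+c}\le\frac{\langle u,p\rangle}{\|p\|^2}\le\frac1{1-c}.$$

Set $\Lambda=(1+\delta)/((1-\delta)(1-c))$. By RIP,

$$\alpha_t(1+\delta)\le\Lambda,\qquad\alpha_t(1-\delta)\ge1/\Lambda\ge2-\Lambda.\tag{9}$$

These bounds also hold when $u=0$, since then $\alpha_t=1$.

**The recursion.** Let $\pi_t=\|p_t\|_{(2k)}/(1+\delta)$. As in [14, 15], the damped coefficient gives a geometric recursion for the direction. By Cauchy–Schwarz and (1),

$$\pi_t\le\|f_t\|+c\pi_{t-1}+\|\xi\|.$$

Moreover,

$$w_t-x^*=-(I-\alpha_tG)f_t+\alpha_tA^\top\xi+\alpha_t\lambda_t\beta_tp_{t-1}.$$

The span of $f_t$ and $f_{t+1}$ consists of $3k$-simple elements. Lemma 5 and (9) thus give

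$$\|f_{t+1}\|\le2(\Lambda-1)\|f_t\|+2\Lambda c\,\pi_{t-1}+2\Lambda\|\xi\|.$$

The nonnegative matrix $\begin{pmatrix}2(\Lambda-1)&2\Lambda c\\1&c\end{pmatrix}$ has spectral radius below one if $(3-2\Lambda)(1-c)>2\Lambda c$. This inequality is (2). Iterating from $(\|f_0\|,\pi_{-1})=(\|f_0\|,0)$ proves the error bound.

**An unchanged support.** Suppose that $S_t=S_{t-1}=S$ and $\delta/(1-\delta)\le c$. Put $M=G_{SS}$, $q=\Pi_Sp_{t-1}$ and $u_j=\Pi_Sr_j$. We may assume $q\ne0$.

Exact line search gives $u_t=u_{t-1}-\alpha_{t-1}Mq$ and $u_t\perp q$. Hence

$$|\beta_t|\,\|q\|=\frac{|\langle u_t,(M-I)q\rangle|\,\|q\|}{\langle q,Mq\rangle}\le c\|u_t\|.$$

Projecting the formula for $u_t$ onto $q^\perp$ gives

$$\|u_t\|\le\|u_{t-1}-q\|+\alpha_{t-1}\delta\|q\|\le\frac{2c}{1-c}\|q\|\le\|q\|,$$

since (2) implies $c<1/3$. Both caps in (1) therefore hold with $\lambda_t=1$. ∎

## Appendix E. Proof of Theorem 3.4

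Write $\delta=\delta_{3k}$ and $|Z|=\|AZ\|$. Put

$$\chi=\sqrt{\frac{1+\delta}{1-\delta}}\le\sqrt{\frac{21}{19}},\qquad u_t=\frac{|f_t|}{\sigma\sqrt{1-\delta}},\qquad u_{-1}=0.$$

Then $\|f_t\|\le\sigma u_t$ and $u_0\le0.106$. We prove $u_t\le2^{-t}u_0$ by induction. Assume it up to time $t$. For $j\le t$, $x_j$ then has rank $k$ and $\sigma_k(x_j)\ge\sigma(1-u_j)$.

**The thresholding error.** The vector $A(\alpha_jp_j)$ is an orthogonal projection of $Af_j$, so $\|\alpha_jp_j\|\le\sigma u_j$. By item 2 of Lemma 6, $R_j=w_j-x_{j+1}$ has rank at most $k$ and

$$\|R_j\|\le\frac{\sigma u_j^2}{2(1-2u_j)}\le0.64\,\sigma u_j^2.\tag{10}$$

**Comparison with a gradient step.** Put $q=\Pi_tp_{t-1}$. The vectors $Aq$ and $Ap_t$ are orthogonal, and their span contains $A\Pi_tr_t$. The line search removes the component of $Af_t$ along $Ap_t$. Hence

$$|x^*-w_t|\le|f_t-\Pi_tr_t|+\frac{|\langle Gf_t,q\rangle|}{|q|},\tag{11}$$

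where the last term is absent if $q=0$.

To bound the first term, write $f_t=F+N$ with $F=\Pi_tf_t$. The matrix $N=(I-\Pi_t)x^*$ has rank at most $k$, and $\|N\|\le\sigma u_t^2$ by item 1 of Lemma 6. With $M=\Pi_tG\Pi_t$,

$$f_t-\Pi_tr_t=(I-M)F+(N-\Pi_tGN).$$

RIP gives $|(I-M)F|\le\delta_{2k}|F|$ and $\|\Pi_tGN\|\le\delta\|N\|$. Using $|F|\le|f_t|+|N|$, we get

$$\frac{|f_t-\Pi_tr_t|}{\sigma\sqrt{1-\delta}}\le\delta_{2k}u_t+\chi\big(\delta+\sqrt{1+\delta^2}\big)u_t^2\le\delta_{2k}u_t+1.11u_t^2.\tag{12}$$

**The cost of not restarting.** We show that the last term of (11) is of second order. Let $t\ge1$ and $p=p_{t-1}\ne0$. By (10) and item 3 of Lemma 6,

$$\|p-q\|\le\frac{\sqrt2\,(u_{t-1}+0.64u_{t-1}^2)}{1-u_{t-1}}\|p\|\le1.7u_{t-1}\|p\|.$$

Since $q\perp p-q$, it follows that $|q|\ge0.983\sqrt{1-\delta}\,\|p\|$.

The previous line search gives $\langle G(x^*-w_{t-1}),p\rangle=0$. Therefore

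$$\langle Gf_t,q\rangle=\langle GR_{t-1},p\rangle-\langle Gf_t,p-q\rangle.$$

Both $p$ and $p-q$ have rank at most $2k$. Cauchy–Schwarz, RIP and (10) give

$$\frac{|\langle Gf_t,q\rangle|}{|q|\,\sigma\sqrt{1-\delta}}\le\frac{0.64\chi^2u_{t-1}^2+1.7\chi u_tu_{t-1}}{0.983}\le0.72u_{t-1}^2+1.82u_tu_{t-1}.\tag{13}$$

**Closing the induction.** Since $|f_{t+1}|\le|x^*-w_t|+|R_t|$, inequalities (10)–(13) yield

$$u_{t+1}\le\delta_{2k}u_t+1.8u_t^2+1.82u_tu_{t-1}+0.72u_{t-1}^2.\tag{14}$$

For $t=0$, the right side is at most $u_0/4$. For $t\ge1$, it is at most

$$2^{-t}u_0\big(0.05+8.32\cdot2^{-t}u_0\big)\le0.491\cdot2^{-t}u_0.$$

This completes the induction and gives $\|f_t\|\le\chi2^{-t}\|f_0\|$.

Since $u_t\to0$, (14) also gives $u_{t+1}\le(\delta_{2k}+o(1))u_t+o(1)u_{t-1}$. Hence $\limsup u_t^{1/t}\le\delta_{2k}$.

Finally, Lemma 5 gives, for the standard initialization,

$$\|f_0\|\le2\|(G-I)x^*\|_{(2k)}\le2\delta_{3k}\|x^*\|.$$

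If $\delta_{3k}\le\sigma/(20\|x^*\|)$, this is at most $\sigma/10$, so $x_0$ has rank $k$. Since $\sigma\le\|x^*\|$, the hypothesis $\delta_{3k}\le1/20$ holds as well. ∎
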